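# CONVERGENCE OF THE MODIFIED NEWTON-LIKE METHOD FROM A SINGLE ESTIMATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Argyros' semilocal convergence theorem for the modified Newton-like method on a convex subset of a Banach space. The hypotheses are a center-Lipschitz-type bound on the derivative and a Newton–Kantorovich-type inequality, in which equality is allowed. One estimate gives existence, both error bounds and uniqueness in the ball of convergence, by three substitutions. Uniqueness in the larger ball needs no iteration. An example illustrates the boundary cases.

*2000 Mathematics Subject Classification.* 65J15, 47H10, 49M15.

*Key words and phrases.* Modified Newton-like method, Banach space, semilocal convergence, majorizing sequence.

## 1. Introduction

Let $X$ and $Y$ be Banach spaces, let $D\subseteq X$ be convex, and let $F:D\to Y$ be Fréchet differentiable. We consider the equation

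$$F(x)=0 \tag{1}$$

and the modified Newton-like method

$$x_{n+1}=x_n-A^{-1}F(x_n)\qquad (x_0\in D,\ n\ge 0). \tag{2}$$

The bounded linear operator $A=A(x_0)\in L(X,Y)$ is a fixed approximation of $F'(x_0)$.

The main theorem of Argyros [1, Theorem 2.2] gives conditions for the convergence of (2), two error bounds, and two balls of uniqueness. Its proof splits the residual into two terms, runs an induction on nested balls, and then uses further iterative arguments for uniqueness. Short proofs of related results rest on the contraction principle (see, e.g., [5]). They do not reach the full theorem, under whose hypotheses the iteration map need not be a contraction (Example 2.4).

The simplest earlier route to the full theorem that we know is the majorant principle of Kantorovich and Akilov [6, Chapter XVIII], applied to (2) by Dubin [4]. Versions without differentiability are in [8], [9]. The classical argument has two halves. It first compares consecutive iterates to obtain existence, and then compares two different orbits to obtain uniqueness.

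Here we show that the first half can be omitted. We compare two orbits directly, leaving the starting point of the second one free. Choosing that point to be $x_1$, an arbitrary iterate, or an arbitrary solution gives every conclusion in the ball of convergence. The ingredients are classical, and the contribution is the shorter argument. The only result quoted in the proof is the mean value inequality. Remark 2.3 contains the detailed comparison and credits.

## 2. Semilocal Convergence Analysis

We write $U(x_0,r)$ and $\bar U(x_0,r)$ for the open and closed balls, and $T^n$ for the $n$-th iterate of a map $T$. We first recall the classical principle [6, Chapter XVIII], [4, Theorems 1 and 2]. It is included for comparison and is not used in our proof.

**Theorem 2.1.** *Let $T$ be a continuously differentiable map from an open set containing $\bar U(x_0,\rho)$ into $X$. Let $\varphi\in C^1[0,\rho]$ have a fixed point. Suppose that $\|T(x_0)-x_0\|\le\varphi(0)$, and that $\|T'(x)\|\le\varphi'(r)$ whenever $\|x-x_0\|\le r\le\rho$.*

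(a) *The sequence $\varphi^n(0)$ is nondecreasing and tends to the least fixed point of $\varphi$. The sequence $T^n(x_0)$ tends to a fixed point of $T$, with steps and errors bounded by those of $\varphi^n(0)$.*

(b) *If also $\varphi(\rho)\le\rho$ and $\varphi$ has only one fixed point in $[0,\rho]$, then $T$ has only one fixed point in $\bar U(x_0,\rho)$.*

The following is the main theorem of [1], without its superfluous Lipschitz condition on $F'$.

**Theorem 2.2.** *Let $F$ be Fréchet differentiable on the convex set $D$, let $x_0\in D$, and let $A\in L(X,Y)$ have an inverse in $L(Y,X)$. Suppose that constants $\eta\ge0$, $K>0$, $M_0\in[0,K]$ and $\mu_0\in[0,1)$ satisfy*

$$\|A^{-1}F(x_0)\|\le\eta, \tag{3}$$

$$\|A^{-1}[F'(x)-A]\|\le M_0\|x-x_0\|+\mu_0\qquad(x\in D), \tag{4}$$

$$K\eta\le\tfrac12(1-\mu_0)^2. \tag{5}$$

*Put*

$$g(r)=\frac K2r^2-(1-\mu_0)r+\eta,\qquad r^*=\frac{1-\mu_0-\sqrt{(1-\mu_0)^2-2K\eta}}{K}, \tag{6}$$

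*so that $r^*$ is the least zero of $g$, and suppose that $\bar U(x_0,r^*)\subseteq D$. Then:*

(a) *The numbers*

$$r_0=0,\qquad r_{n+1}=r_n+g(r_n) \tag{7}$$

*form a nondecreasing sequence with limit $r^*$.*

(b) *The iterates* (2) *are well defined, lie in $\bar U(x_0,r^*)$, and converge to a point $x^*$, which is the only solution of* (1) *in that ball. For every $n\ge0$,*

$$\|x_{n+1}-x_n\|\le r_{n+1}-r_n, \tag{8}$$

$$\|x_n-x^*\|\le r^*-r_n. \tag{9}$$

*If $R\ge r^*$ satisfies*

$$\frac{M_0}{2}(r^*+R)+\mu_0\le1, \tag{10}$$

*then* (1) *has no solution other than $x^*$ in $D\cap U(x_0,R)$.*

We use the mean value inequality in its usual form [3, (8.5.1)]: if $u:[0,1]\to X$ is differentiable and $\|u'(t)\|\le w(t)$ with $w$ continuous, then $\|u(1)-u(0)\|\le\int_0^1w(t)\,dt$.

*Proof.* Translate so that $x_0=0$, and put $B=\bar U(0,r^*)$,

$$T(x)=x-A^{-1}F(x),\qquad \varphi(r)=r+g(r)=\eta+\mu_0r+\frac K2r^2. \tag{11}$$

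Then (2) iterates $T$, (7) iterates $\varphi$, and the solutions of (1) are the fixed points of $T$.

(a) On $[0,r^*]$ the function $\varphi$ is continuous and increasing, with $\varphi(r)>r$ for $r<r^*$ and $\varphi(r^*)=r^*$. So it maps this interval into itself, and $\{r_n\}$ is nondecreasing and tends to the only fixed point there, namely $r^*$.

(b) Let $x,y\in D$ and $t\in[0,1]$. By (4),

$$\|T'((1-t)x+ty)\|\le\mu_0+M_0\big((1-t)\|x\|+t\|y\|\big).$$

The mean value inequality therefore gives

$$\|T(y)-T(x)\|\le\Big[\mu_0+\frac{M_0}{2}(\|x\|+\|y\|)\Big]\,\|y-x\|, \tag{12}$$

while

$$\varphi(s)-\varphi(r)=\Big[\mu_0+\frac K2(r+s)\Big]\,(s-r). \tag{13}$$

We claim that the system of inequalities

$$\|x\|\le r,\qquad\|y-x\|\le s-r,\qquad s\le r^* \tag{14}$$

is preserved when $(x,y,r,s)$ is replaced by $(T(x),T(y),\varphi(r),\varphi(s))$. Indeed, (14) implies $0\le r\le s$ and $\|y\|\le s$, so $x,y\in B\subseteq D$. The first inequality is preserved because (3) and (12), for the pair $0,x$, give $\|T(x)\|\le\eta+(\mu_0+\frac K2r)r=\varphi(r)$. The second is preserved because each factor on the right of (12) is at most the corresponding factor in (13). The third is preserved because $\varphi(s)\le\varphi(r^*)=r^*$.

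Now iterate, starting from $x=0$ and $r=0$. Whenever $\|y\|\le s\le r^*$, all the points $x_n$ and $T^n(y)$ are defined and lie in $B$, and

$$\boxed{\ \|T^n(y)-x_n\|\le\varphi^n(s)-r_n\qquad(n\ge0).\ } \tag{15}$$

We make three substitutions in (15).

* Take $y=x_1$ and $s=r_1=\eta$, as (3) and (a) permit. This gives (8).
* Take $y=x_m$ and $s=r^*$. This gives $\|x_{n+m}-x_n\|\le r^*-r_n$. So $\{x_n\}$ is Cauchy, and its limit $x^*\in B$ is fixed by the continuous map $T$. Letting $m\to\infty$ gives (9).
* Take any solution $y\in B$ and $s=r^*$. This gives $\|y-x_n\|\le r^*-r_n\to0$, so $y=x^*$.

Finally, let $y\in D$ be a solution with $\|y\|<R$. For the pair $x^*,y$, the bracket in (12) is less than $1$. This follows from (10) if $M_0>0$, and from $\mu_0<1$ if $M_0=0$. The left side of (12) equals $\|y-x^*\|$, so $y=x^*$. $\square$

**Remark 2.3.** (a) The statement in [1] also assumes

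$$\|A^{-1}[F'(x)-F'(y)]\|\le K\|x-y\|\qquad(x,y\in D).$$

That this can be dispensed with was already noted in [1, Remark 2.3(e)]. The proof above does not even use continuity of $F'$. If $M_0>0$, one may take $K=M_0$, and (5) becomes condition (68) of [1]. Our (3) is condition (4) of [1], where $\mu$ is a misprint for $\eta$.

(b) The proof uses one mean value estimate, (12), and one induction in $X$, the iteration of (14). It omits the following steps of the route through Theorem 2.1.

* The proof of Theorem 2.1(a) has its own induction on consecutive iterates and its own integral estimate, both repeated for two orbits in the proof of Theorem 2.1(b). Here the bound on consecutive iterates is a special case of (15).
* That proof sums the step bounds to keep the iterates in the ball and to obtain the Cauchy property. Here nothing is summed, and (8) plays no part in the proof of convergence.
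* Theorem 2.1(b), with the majorant (11), gives nothing beyond the larger zero $2(1-\mu_0)/K-r^*$ of $g$. When $M_0<K$, condition (10) admits larger radii. Reaching them by that theorem takes a second majorant and a comparison of its fixed points with $r^*$ and $R$. Here one application of (12) suffices.

(c) The passage to $T$ and $\varphi$, and the use of an estimate of type (15) for uniqueness, come from Kantorovich's method [6]. Bounding the increments of an operator by those of its majorant, as in (12) and (13), is also the basis of [9] and [8]. The relation $\|y-x\|\le s-r$ is the Bishop–Phelps order on $X\times\mathbf R$ (cf. [2]), although no theorem about this order is needed. Obtaining a fixed point from the shrinking images of a bounded set is a familiar device for contractions (cf. [7]).

(d) The proof of uniqueness in $\bar U(x_0,r^*)$ given in [1] relies on the assertion [1, (35)] that $q=M_0r^*+\mu_0<1$. However, by (6),

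$$Kr^*+\mu_0=1-\sqrt{(1-\mu_0)^2-2K\eta}.$$

Thus $q=1$ when $M_0=K$ and equality holds in (5). The theorem admits this case, and (15) covers it with no separate argument.

We close with an example showing that the boundary cases occur.

**Example 2.4.** Take $X=Y=D=\mathbf R$, $x_0=0$, $A=1$ and $F=-g$, with constants satisfying (5). Then (3) and (4) hold with $M_0=K$, and $F'$ is Lipschitz with constant $K$. Since $T=\varphi$, we have $x_n=r_n$ and $x^*=r^*$. Hence (8) and (9) are equalities for every $n$.

For $K=1$, $\mu_0=0$ and $\eta=\frac12$, we get $F(x)=-\frac12(1-x)^2$ and $r^*=q=1$. The iterates are $0,\frac12,\frac58,\frac{89}{128},\dots$, and

$$\frac{x^*-x_{n+1}}{x^*-x_n}=\frac{1+x_n}{2}\longrightarrow1.$$

So Theorem 2.2 applies, although $T$ is not a contraction on any set containing the iterates.

For $K=1$, $\mu_0=0$ and $\eta=\frac38$, the solutions are $x^*=\frac12$ and $\frac32$, and $R=\frac32$ satisfies (10). So the open ball $U(x_0,R)$ in the theorem cannot be replaced by the closed one.
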